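# SELF-SCALING VARIABLE METRIC ALGORITHMS WITH THE CONJUGATE GRADIENT RATE

Claude

*Autonomous unpublished manuscript*

## Inexact Line Search on Convex Functions with Spectrally Equivalent Hessians

On a quadratic with exact line search, a self-scaling variable metric (SSVM) algorithm is the conjugate gradient method. This paper shows that the conjugate gradient rate can survive when both assumptions are dropped. The line search need only satisfy the strong Wolfe conditions. The objective is convex, and its Hessians agree within a factor $K$ with multiples of one unknown matrix $H$. The multiplier is a nondecreasing, doubling function of the distance to the minimum, and it may vanish there.

An SSVM algorithm with a parameter-free safeguard reduces the error by a factor $\varepsilon$ in $\mathrm{poly}(K)\sqrt\kappa\log(1/\varepsilon)$ iterations, where $\kappa$ is the condition number of $H$ in the initial metric. The bound is independent of the number of variables and of the scale of the objective. Without the safeguard, the algorithm belongs to Oren's original class. On quadratics, and on self-concordant functions with a constant depending on the initial gap, it then attains the same rate, and each large outlying eigenvalue costs only its logarithm. Other members of Oren's class are treated on convex functions of a quadratic, including his quartic test problem.

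## 1. Introduction

Oren and Luenberger [14, 15] introduced self-scaling because variable metric methods can deteriorate badly once nonquadratic terms or line-search errors destroy conjugacy. Their remedy keeps a condition number $\kappa$ from growing on quadratics. This secures the steepest descent bound, of order $\kappa\log(1/\varepsilon)$.

The conjugate gradient method does much better. If the eigenvalues are $\lambda_1\le\dots\le\lambda_n$ and $m$ of them exceed $\lambda$, it needs $m+O(\sqrt{\lambda/\lambda_1}\log(1/\varepsilon))$ iterations [2]. We ask whether self-scaling can retain a bound of this kind when conjugacy is lost. The question matters most in three cases singled out in [14]: many variables, penalty functions, and Hessians that vanish at the minimum.

Write $g_k=\nabla f(x_k)$, $p_k=x_{k+1}-x_k=-\alpha_kD_kg_k$ and $q_k=g_{k+1}-g_k$. Within one iteration we omit the index $k$ and write $+$ for $k+1$. The SSVM update is

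$$D_+=\gamma\Big[D-\frac{Dqq'D}{q'Dq}+\theta vv'\Big]+\frac{pp'}{p'q},\qquad v=(q'Dq)^{1/2}\Big(\frac p{p'q}-\frac{Dq}{q'Dq}\Big).\tag{1}$$

*Oren's class* (Algorithm 2 of [14]) allows, at each iteration, any $\theta\in[0,1]$ and any $\gamma=(1-\varphi)\gamma^0(D)+\varphi\gamma^1(D)$ with $\varphi\in[0,1]$, where

$$\gamma^0(D)=p'q/q'Dq,\qquad \gamma^1(D)=p'D^{-1}p/p'q .$$

Each step will be either an exact line minimization or any step satisfying the strong Wolfe conditions

$$f(x_+)\le f(x)+\sigma_0\,g'p,\qquad |g_+'p|\le\sigma|g'p|,\qquad 0<\sigma_0<\sigma<1.\tag{2}$$

We study the following choice of parameters.

**Algorithm 1.**

*Step 1.* Choose $x_0$, a positive definite $D_0$, and $G_{-1}\in[0,\infty]$. Put $\Gamma_0=1$ and $k=0$.

*Step 2.* Stop if $g_k=0$. Otherwise search along $-D_kg_k$ to obtain $x_{k+1}$, $p_k$ and $q_k$.

*Step 3.* Using this pair $(p_k,q_k)$, put

$$G_k=\max\{G_{k-1},\gamma^1(D_0)\},\qquad \gamma_k=\min\Big\{\gamma^1(D_k),\frac{G_k}{\Gamma_k}\Big\},\qquad \theta_k=\frac{\gamma^0(D_k)}{\gamma^0(D_k)+\gamma_k}.$$

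*Step 4.* Compute $D_{k+1}$ from (1), put $\Gamma_{k+1}=\gamma_k\Gamma_k$, increase $k$, and go to Step 2.

The value of $\theta_k$ gives Hoshino's update [6] of the scaled matrix. The safeguard $G_k$ limits the accumulated scaling $\Gamma_{k+1}$. With $G_{-1}=\infty$ it is absent, and the algorithm is the member of Oren's class with $\varphi=1$ and $\theta=\gamma^0/(\gamma^0+\gamma^1)$. Since $p'D^{-1}p=-\alpha g'p$, only $D_0$ ever has to be inverted.

Our objectives are the *$K$-regular* functions of §2, whose Hessians are compared with a matrix $H$ unknown to the algorithm. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $H^{1/2}D_0H^{1/2}$, and let $\kappa=\lambda_n/\lambda_1$. For $0<\varepsilon\le\frac12$, let $k(\varepsilon)$ be the first $k$ with $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$. Define

$$\mathcal N(\lambda,\varepsilon)=\sum_{\lambda_i>\lambda}\log\frac{\lambda_i}{\lambda}+\sqrt{\frac\lambda{\lambda_1}}\,\log\frac1\varepsilon,\qquad\lambda\ge\lambda_1.\tag{3}$$

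This is the conjugate gradient bound, with each outlier charged a logarithm instead of one step. It equals $\sqrt\kappa\log(1/\varepsilon)$ at $\lambda=\lambda_n$, and it is at most $n\log\kappa+\log(1/\varepsilon)$ at $\lambda=\lambda_1$. The main results are as follows. All constants may depend on $\sigma_0$ and $\sigma$.

1. With $G_{-1}=0$, we have $k(\varepsilon)\le\mathrm{poly}(K)\sqrt\kappa\log(1/\varepsilon)$ on every $K$-regular function. No modulus of continuity of the Hessian enters (Theorem 2).
2. With $G_{-1}=\infty$, we have $k(\varepsilon)\le C\min_\lambda\mathcal N(\lambda,\varepsilon)$ in two cases. One is self-concordant $f$, where $C$ depends on $f(x_0)-f^*$. The other is $K$-regular convex increasing functions of a quadratic, where $C=\mathrm{poly}(K)$ (Theorem 3 and Corollary 1).
3. On the latter functions, the rate $\sqrt\kappa\log(1/\varepsilon)$ holds throughout Oren's class, provided $\theta_k$ is bounded away from zero or the line search is exact (Theorem 4).

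Earlier analyses of self-scaling with inexact line search are asymptotic. Nocedal and Yuan [13] treat the self-scaling BFGS method, and Al-Baali [1] a class with restricted scaling factors. Among unscaled methods, DFP can fail under (2) [10]. For BFGS on strongly convex functions, the dimension-free bounds of [4, 8] are of order $\kappa\log(1/\varepsilon)$. The faster rates of [8, 9, 18] start after a number of iterations that depends on the dimension and on the initial matrix. The accelerated quasi-Newton methods of [7, 11] use an outer proximal extragradient scheme.

The closest result I know is reported in [19, Table 17]. It is a bound of order $\varepsilon^{-1/2}$ for unscaled BFGS on a class of linear-predictor objectives, with the initial matrix set from the Lipschitz constant. The bounds here are logarithmic in $1/\varepsilon$, and results 1–3 need no knowledge of the scale. They improve on the steepest descent bound when $K$ is below a fixed small power of $\kappa$. No acceleration is claimed for arbitrary strongly convex functions.

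## 2. A Class of Objective Functions

Throughout, $f$ is convex and continuously differentiable on an open convex set, and $\mathcal L=\{f\le f(x_0)\}$ is compact. It is twice continuously differentiable except possibly at a minimum point $x^*$. Matrix inequalities refer to the positive semidefinite order.

**DEFINITION 1.** Let $H$ be positive definite and $K\ge1$. The function $f$ is *$K$-regular* if there is a nondecreasing $\omega:(0,\infty)\to(0,\infty)$ with $\omega(2t)\le K\omega(t)$ such that

$$\omega(\|x-x^*\|_H)\,H\le\nabla^2f(x)\le K\,\omega(\|x-x^*\|_H)\,H\qquad(x\in\mathcal L,\ x\ne x^*).\tag{4}$$

Quadratics have $K=1$. If $1\le\phi_i''\le K$ and the $a_i$ span the space, then $\sum_i\phi_i(a_i'x)$ is $K$-regular with $\omega=1$ and $H=\sum a_ia_i'$, however ill-conditioned $H$ is. Oren's quartic $(x'Qx)^2$ is $4$-regular with $H=Q$ and $\omega(t)=4t^2$. Every homogeneous function of degree at least two, with a continuous positive definite Hessian away from the origin, is $K$-regular for some $K$.

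The algorithms commute with affine changes of variables when $D_0$ is transformed accordingly. **In all proofs we therefore take $H=I$, $x^*=0$ and $f^*=0$.** We write $f_k=f(x_k)$. The notation $X\lesssim Y$ means $X\le CK^bY$, where $b$ is an absolute constant and $C$ depends only on $\sigma_0$ and $\sigma$.

**PROPOSITION 1.** *Let $f$ be $K$-regular, and let $x\ne y$ lie in $\mathcal L$, with $x\ne0$. Put $p=y-x$, $g=\nabla f(x)$ and $q=\nabla f(y)-g$.*

(a) *$0<|p||q|\le\sqrt K\,p'q$. In particular, $g'x\ge|g||x|/\sqrt K$.*

(b) *$f(x)\le|g||x|\le8K^2f(x)$.*

(c) *If $0<f(y)\le f(x)$, then*
$$|y|\le2K|x|,\qquad\omega(|y|)\le4K^2\omega(|x|),\qquad |x|^2/|y|^2\le4K^2f(x)/f(y).$$

(d) *If $y\neq0$ results from a line search at $x$, and $\chi=-g'p/|g||p|$, then $\chi^2\lesssim\log(f(x)/f(y))$.*

**PROOF.** (a) We have $q=\bar Hp$, where the Hessian averaged over the segment satisfies $\bar\omega I\le\bar H\le K\bar\omega I$ for some $\bar\omega>0$. Multiply the inequalities $|q|^2\le K\bar\omega\,p'q$ and $|p|^2\le p'q/\bar\omega$. For the last assertion take $y=0$.

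(b), (c) Taylor's formula on $[0,x]$, together with $\omega(|x|/2)\ge\omega(|x|)/K$, gives

$$\frac{\omega(|x|)|x|^2}{8K}\le f(x)\le\frac K2\,\omega(|x|)|x|^2,\qquad|g|\le K\omega(|x|)|x|.\tag{5}$$

Part (b) follows from (5) and convexity. Part (c) follows from (5) and the monotonicity of $\omega$, by considering $|y|\ge|x|$ and $|y|\le|x|$ separately.

(d) Suppose (2) holds. If $|p|\le|x|$, then

$$(1-\sigma)\chi|g||p|\le p'q\le K^2\omega(|x|)|p|^2 .$$

Since $|g|\ge\omega(|x|)|x|/8K$, we get $|p|\ge(1-\sigma)\chi|x|/8K^3$. This is also true when $|p|>|x|$. Hence

$$f(x)-f(y)\ge\sigma_0\chi|g||p|\ge\sigma_0(1-\sigma)\chi^2f(x)/8K^3 .$$

An exact search decreases $f$ at least as much as a step satisfying (2). ∎

## 3. The Normalized Updating Formula

For any method of the form (1), put $\Gamma_k=\gamma_0\cdots\gamma_{k-1}$ and

$$B_k=\Gamma_kD_k^{-1}.$$

The eigenvalues of $B_0$ are the numbers $1/\lambda_i$. For one iteration with $g_+\neq0$, define

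$$z=\frac p{|p|},\quad u=\frac{|p|\,q}{p'q},\quad c=z'Bz,\quad a=u'B^{-1}u,\quad\mu=ac,\quad\rho=\Gamma_+\frac{p'q}{|p|^2},$$

$$\eta=-g'z,\quad\chi=\frac\eta{|g|},\quad h=g'B^{-1}g,\quad T=\frac{|g|^2}h,\quad w=u+\frac g\eta,\quad\tau=\frac{p'q}{-g'p}.$$

Then $u'z=1$, $w'z=0$, $\mu\ge1$ and $|\tau-1|\le\sigma$. Proposition 1(a) gives $|u|^2\le K$. The number $\rho$ is the scaling factor in normalized units: $\gamma^0(D)$ and $\gamma^1(D)$ correspond to $\rho=1/a$ and $\rho=c$. Since $Bz$ is a negative multiple of $g$,

$$Bz=-cg/\eta,\qquad h=\eta^2/c,\qquad c=T\chi^2,\qquad T\le\|B\|.\tag{6}$$

**PROPOSITION 2.** *Let $\theta\in[0,1]$, $\nu=1+\theta(\mu-1)$ and $\psi=(1-\theta)/\nu$. Then*

$$B_+=\Big[B-\frac{gg'}h+\psi c\,ww'\Big]+\rho\,uu',\tag{7}$$

*and the bracketed matrix annihilates $p$. Moreover,*

$$d:=\frac{\det B_+}{\det B}=\frac{\rho a}\nu,\qquad\frac{h_+}h=(\tau-1)^2\frac c\rho+\Big(1-\frac1\mu\Big)\nu.\tag{8}$$

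**PROOF.** With $E=B^{-1}$, division of (1) by $\Gamma_+$ gives

$$E_+=\Big[E-\frac{Euu'E}a+\theta a\Big(z-\frac{Eu}a\Big)\Big(z-\frac{Eu}a\Big)'\Big]+\frac{zz'}\rho.\tag{9}$$

This is the Broyden update for the pair $(z,\rho u)$. Equation (7) and the value of $d$ are its standard inverse and determinant formulas [5, §3.4], rewritten with (6).

The bracket in (9) annihilates $u$, so $E_+u=z/\rho$. Thus $u'E_+u=1/\rho$ and $w'E_+u=0$. Since $w=u-Bz/c$, we also get

$$w'E_+w=\frac1c-\frac1{ac^2}+\theta a\Big(1-\frac1\mu\Big)^2=\Big(1-\frac1\mu\Big)\frac\nu c .$$

Now use $g_+=\eta[(\tau-1)u+w]$ and $h=\eta^2/c$. ∎

Hoshino's parameter is chosen because it has the following two properties at once. The update removes a fixed fraction of $gg'/h$. Also, when $\rho=c$, the quantity $h$ contracts unless the determinant grows.

**PROPOSITION 3.** *In Algorithm 1, $r:=c/\rho\ge1$, and*

$$B-\frac{gg'}h+\psi c\,ww'\le\bar B+3\rho\,uu',\qquad\text{where }\ \bar B:=B-\frac{gg'}{4h}\ge\frac34B,\tag{10}$$

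$$h_+/h\le r\,[\,(\tau-1)^2+2\log(rd)\,].\tag{11}$$

**PROOF.** Step 3 gives $r\ge1$ and $\theta=r/(r+\mu)$. Therefore

$$\nu=\frac{\mu(1+r)}{r+\mu},\qquad\psi=\frac1{1+r},\qquad rd=\frac{r+\mu}{1+r}\ge1 .$$

In particular $\psi\le\frac12$ and $\psi c\le\rho$. Inequality (10) follows from $c\,ww'\le\frac32gg'/h+3c\,uu'$ and $gg'/h\le B$. By (8),

$$h_+/h=(\tau-1)^2r+(1+r)\big(1-1/(rd)\big).$$

Since $1+r\le2r$ and $1-1/t\le\log t$, this gives (11). ∎

We call $f$ a *convex function of a quadratic* if $f(x)=F(\frac12\|x-x^*\|_H^2)$, with $F$ convex and $F'>0$ on $(0,\infty)$. Part (a) of the next proposition is the self-scaling property of [15].

**PROPOSITION 4.** *Consider any member of Oren's class.*

(a) *If $q=Pp$ with $P$ positive definite, and $b_1P\le B\le b_2P$, then $b_1P\le B_+\le b_2P$.*

(b) *If $f$ is a convex function of a quadratic, then $I/\lambda_n\le B_k\le I/\lambda_1$ whenever $g_k\ne0$.*

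**PROOF.** (a) Change variables so that $P=I$. Then $u=z$. Let

$$\mathcal P(X)=zz'Xzz'+(I-zz')X(I-zz').$$

The matrix (7) increases with $\psi\in[0,1]$ and with $\rho\in[1/a,c]$. At the upper ends it equals $\mathcal P(B)$. At the lower ends it equals $\mathcal P(B^{-1})^{-1}$, by (9). The claim follows because $\mathcal P$ preserves order and fixes $I$.

(b) Let $F'$ and $F'_+$ be the values of the derivative of $F$ at the two iterates, so that $0<F'_+\le F'$. Then $q=F'_+p-(F'-F'_+)x$, and $-x$ is a positive multiple of $Bp$. Hence $q=Pp$ with $P=\xi I+\zeta B$, where $\xi>0$ and $\zeta\ge0$. If $\beta_1I\le B\le\beta_2I$, then

$$\beta_1I\le\frac{\beta_1}{\xi+\zeta\beta_1}P\le B\le\frac{\beta_2}{\xi+\zeta\beta_2}P\le\beta_2I .$$

By (a), the middle term may be replaced by $B_+$. Induction completes the proof. ∎

## 4. Convergence with Bounded Scaling Factors

The classical analysis of BFGS compares a trace with a determinant [3, 17]. The trace argument allows every $T_j$ to be of order $\|B_0\|$, which yields the steepest descent rate. We show that the *sum* of the $T_j$ is essentially of that order for each halving of $f$.

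The idea is to follow $x'Bx$, as one does for ellipsoid methods. The bracket in (7) is unaffected by the move from $x$ to $x_+$. On the other hand, removing $gg'/h$ lowers $x'Bx$ by at least $T|x|^2/K$. Because $B$ may acquire large eigenvalues, we truncate this form at a level $s$ and control the remainder separately.

**PROPOSITION 5.** *Apply Algorithm 1 to a $K$-regular function. Let $i\le k$, $f_k>0$ and $N=\log(f_i/f_k)$. Then, with $C_1\lesssim1$,*

$$\sum_{j=i}^{k-1}T_j\le C_1\|B_i\|(1+N)+800K^4\sum_{j=i}^{k-1}\rho_j.\tag{12}$$

**PROOF.** Put $s=100K^3\|B_i\|$ and $\ell_j=\max_{j\le l\le k}|x_l|$. The $\ell_j$ are nonincreasing, and Proposition 1(c) gives

$$|x_j|\le\ell_j\le2K|x_j|,\qquad2\log(\ell_i/\ell_k)\le N+\log4K^2.\tag{13}$$

Define

$$W(B,x)=\min_y\{y'By+s|x-y|^2\}=s|x|^2-s^2x'(B+sI)^{-1}x,$$

$$\Phi(B)=\operatorname{tr}B-s\log\det(B+sI).$$

Clearly $0\le W\le s|x|^2$. The function $\Phi$ is a shifted form of the potential of Byrd and Nocedal [3]. It is convex, and its gradient $B(B+sI)^{-1}$ lies between $0$ and $I$.

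Fix an iteration $j$, and put $M=(B+sI)^{-1}$, $\hat g=g/|g|$ and $e=BM\hat g=\hat g-sM\hat g$.

*The change in $W$.* Let $y=s(\bar B+sI)^{-1}x$ be the minimizer for $W(\bar B,x)$. Both $y$ and $x-y$ have norm at most $\ell_j$. Thus $y+p=x_+-(x-y)$ has norm at most $2\ell_j$. Use $y+p$ as a trial vector for $W(B_+,x_+)$. By (7) and (10),

$$W(B_+,x_+)\le W(\bar B,x)+3\rho(u'y)^2+\rho\,(u'(y+p))^2\le W(\bar B,x)+7K\rho\,\ell_j^2 .$$

The Sherman–Morrison formula gives $(\bar B+sI)^{-1}-M\ge Mgg'M/4h$. Writing $W_j=W(B_j,x_j)$, we obtain

$$W_j-W_{j+1}\ge\tfrac14T\,(x'\hat g-x'e)^2-7K\rho\,\ell_j^2.\tag{14}$$

*The change in $\Phi$.* From $\bar B\ge\frac34B$ we have

$$\bar B(\bar B+sI)^{-1}\ge\tfrac34B(\tfrac34B+sI)^{-1}\ge\tfrac34BM\ge\tfrac34(BM)^2 .$$

Convexity at $\bar B$ therefore gives $\Phi(B)-\Phi(\bar B)\ge\frac3{16}T|e|^2$. Since $B_+\le\bar B+4\rho uu'$,

$$\Phi(B_j)-\Phi(B_{j+1})\ge\tfrac3{16}T|e|^2-4K\rho.\tag{15}$$

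*Summation.* By Proposition 1(a) and (13),

$$\ell_j^2/4K^3\le(x'\hat g)^2\le2(x'\hat g-x'e)^2+2\ell_j^2|e|^2 .$$

Multiply by $T/\ell_j^2$ and apply (14) and (15):

$$\frac{T_j}{4K^3}\le8\,\frac{W_j-W_{j+1}}{\ell_j^2}+\frac{32}3\big[\Phi(B_j)-\Phi(B_{j+1})\big]+99K\rho_j.\tag{16}$$

Summation by parts, with $0\le W_j\le s\ell_j^2$, gives

$$\sum_{j=i}^{k-1}\frac{W_j-W_{j+1}}{\ell_j^2}\le s+s\sum_{j=i+1}^{k-1}\Big(1-\frac{\ell_j^2}{\ell_{j-1}^2}\Big)\le s\Big(1+2\log\frac{\ell_i}{\ell_k}\Big).$$

By (7), $B_i-B_k\le\sum_jg_jg_j'/h_j$. Convexity at $B_i$ then gives

$$\Phi(B_i)-\Phi(B_k)\le\operatorname{tr}\big[B_i(B_i+sI)^{-1}(B_i-B_k)\big]\le\frac1{100K^3}\sum_jT_j .$$

When (16) is summed, the $\Phi$ terms thus contribute at most half of the left side. Subtract them and use (13) to obtain (12). ∎

**THEOREM 1.** *Apply Algorithm 1 to a $K$-regular function. Let $f_k>0$ and $N=\log(f_0/f_k)$. Suppose that $\Lambda\ge1/\lambda_1$, that $0<t\le\Lambda$, and that*

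$$\min\{c_j,t\}\le\rho_j\le\Lambda\qquad(0\le j<k).\tag{17}$$

*Then*

$$k\lesssim\sum_{i=1}^n\log^+(t\lambda_i)+\sqrt{\Lambda/t}\,(1+N).\tag{18}$$

**PROOF.** Proposition 1(d) gives $\sum_{j<k}\chi_j^2\lesssim N$. Hence the number of steps with $\chi_j^2>1/(1600K^4)$ is $\lesssim N$, and each has $\rho_j\le\Lambda$. Every other step satisfies $800K^4\rho_j\le800K^4T_j\chi_j^2\le T_j/2$. By (12) and the Schwarz inequality,

$$\sum_{j<k}T_j\lesssim\Lambda(1+N),\qquad\sum_{j<k}\sqrt{c_j}=\sum_{j<k}\chi_j\sqrt{T_j}\lesssim\sqrt\Lambda\,(1+N).\tag{19}$$

It remains to show that the $c_j$ cannot be small too often. Take logarithms in (11), use $\log y\le y-1$ on the bracket, and sum:

$$(1-\sigma^2)k\le\log\frac{h_0}{h_k}+3\sum_{j<k}\log r_j+2\log\frac{\det B_k}{\det B_0}.\tag{20}$$

We bound the three terms, using $\log(1+y)\le\sqrt y$.

First, $h_0\le\lambda_n|g_0|^2$ and $h_k\ge|g_k|^2/\|B_k\|$. By (7), (10) and (19),
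$$\|B_k\|\le\|B_0\|+4K\sum_j\rho_j\lesssim\Lambda(1+N).$$
Proposition 1(b) and (c) give $|g_0|/|g_k|\le16K^3e^N$. Therefore

$$\log\frac{h_0}{h_k}\le2\log\frac{|g_0|}{|g_k|}+\log(t\lambda_n)+\log\frac{\|B_k\|}t\lesssim\log^+(t\lambda_n)+\sqrt{\Lambda/t}\,(1+N).$$

Second, (17) gives $r_j\le\max\{1,c_j/t\}$, so $\log r_j\le\sqrt{c_j/t}$.

Third, obtain $\tilde B_0$ from $B_0$ by raising every eigenvalue below $t$ to $t$. Then $B_k\le\tilde B_0+\sum_j4\rho_ju_ju_j'$. Adding $4\rho_ju_ju_j'$ to a matrix that is at least $tI$ multiplies its determinant by at most $1+4Kc_j/t$. Hence

$$\log\frac{\det B_k}{\det B_0}\le\sum_i\log^+(t\lambda_i)+2\sqrt K\sum_{j<k}\sqrt{c_j/t}.$$

Insert these three bounds in (20) and apply (19). ∎

The proof needs no lower bound on the eigenvalues of $B_k$. It therefore tolerates the drift of individual eigenvalues that nonquadratic terms can cause.

## 5. Choice of the Scaling Strategy

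We now verify (17), first with the safeguard and then without it.

**THEOREM 2.** *Apply Algorithm 1 to a $K$-regular function.*

(a) *If $G_{-1}=0$, then $k(\varepsilon)\lesssim\sqrt\kappa\,\log(1/\varepsilon)$.*

(b) *If $\omega\equiv1$ and $0<G_{-1}\le1/\lambda_1$, then $k(\varepsilon)\lesssim\mathcal N(\lambda,\varepsilon)$ for every $\lambda\ge1/G_{-1}$.*

**PROOF.** Let $m_j=p_j'q_j/|p_j|^2$. Step 3 reads

$$\rho_j=\min\{c_j,\,G_jm_j\},\qquad G_j=\max\Big\{G_{-1},\ \max_{i\le j}\frac{z_i'B_0z_i}{m_i}\Big\}.\tag{21}$$

(a) Taking $i=j$ gives $G_jm_j\ge1/\lambda_n$.

For an upper bound, let $i\le j$. On the segment $[x_j,x_{j+1}]$ we have $f\le f_i$, so Proposition 1(c) gives $m_j\le4K^3\omega(|x_i|)$. The segment $[x_i,x_{i+1}]$ has length at most $3K|x_i|$. At least a fraction $1/6K$ of it therefore lies at distance $|x_i|/2$ or more from the origin, and $m_i\ge\omega(|x_i|)/6K^2$. Hence $m_j/m_i\le24K^5$.

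Thus (17) holds with $t=1/\lambda_n$ and $\Lambda=24K^5/\lambda_1$. Apply Theorem 1 to any $k<k(\varepsilon)$, for which $N<\log(1/\varepsilon)$.

(b) Here $1\le m_j\le K$, so $G_{-1}\le G_j\le1/\lambda_1$. Thus (17) holds with $t=1/\lambda$ and $\Lambda=K/\lambda_1$. ∎

By (7) and (21), the search directions for $G_{-1}=0$ or $\infty$ are unchanged when $f$ or $D_0$ is multiplied by a positive constant. The invariance established in [14] is thus retained.

Part (b) applies to the penalty functions discussed in [14, §4]. Let $D_0=I$ and $f(x)=\phi(x)+\frac M2|Ax-b|^2$, where $A$ has $m<n$ rows and $H_0\le\nabla^2\phi\le KH_0$ everywhere, with $H_0$ positive definite. Take $H=H_0+MA'A$. Compute $G_{-1}=\gamma^1(I)$ from one trial displacement in the null space of $A$. Then $1/(K\|H_0\|)\le G_{-1}\le1/\lambda_1$, and at most $m$ eigenvalues of $H$ exceed $\|H_0\|$. Choosing $\lambda=K\|H_0\|$ gives

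$$k(\varepsilon)\lesssim m\log\Big(1+\frac{M\|A\|^2}{\|H_0\|}\Big)+\sqrt{\kappa(H_0)}\,\log\frac1\varepsilon .$$

The safeguard can be omitted if the shape of the Hessian settles down near the minimum. Let $K_l$ be the supremum of the condition number of $H^{-1/2}\nabla^2f(x)H^{-1/2}$ over $0<f(x)-f^*\le2^{-l}(f(x_0)-f^*)$, and put

$$S=\sum_{l\ge0}(K_l-1).$$

We call the set of indices $j$ with $2^{-l-1}<f_j/f_0\le2^{-l}$ *stage $l$*.

**THEOREM 3.** *Apply the member $\varphi=1$, $\theta=\gamma^0/(\gamma^0+\gamma^1)$ of Oren's class to a $K$-regular function. Suppose that either* (a) *$S<\infty$, or* (b) *$f$ is a convex function of a quadratic. Then there is $L\ge1$ such that $\|B_k\|\le L/\lambda_1$ whenever $g_k\neq0$, and*

$$k(\varepsilon)\lesssim\sqrt L\,\min_{\lambda\ge\lambda_1}\mathcal N(\lambda,\varepsilon).\tag{22}$$

*In case* (a), *$\log L\lesssim S$. In case* (b), *$L=1$.*

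**PROOF.** Here $\rho_j=c_j\le\|B_j\|$. Once the bound on $\|B_k\|$ is known, Theorem 1 applies with $t=1/\lambda$ and $\Lambda=L/\lambda_1$, and gives (22). In case (b), the bound is Proposition 4(b).

In case (a), consider a step that starts in stage $l$, and put $\delta=K_l-1$. The averaged Hessian satisfies $\bar\omega I\le\bar H\le K_l\bar\omega I$ for some $\bar\omega>0$. Since

$$u-z=(I-zz')(\bar H-\bar\omega I)z/z'\bar Hz,$$

we have $|u-z|\le\delta$. Put $b=Bz/c$, so that $|b|=1/\chi$. As $\psi=\frac12$, equation (7) becomes

$$B_+=B-\tfrac c2\,bb'-\tfrac c2\,(ub'+bu')+\tfrac{3c}2\,uu' .$$

If $u$ is replaced by $z$, the right side is at most $\mathcal P(B)\le\|B\|I$, as in Proposition 4. The replacement changes it in norm by at most $c\delta/\chi+3\sqrt Kc\delta$. By (6),

$$\|B_+\|\le\|B\|+4\sqrt K\,\delta\,T.\tag{23}$$

Let $i$ be the first index of the stage, and $k$ any index in it. Sum (23), and use (12) with $\rho_j\le\|B_j\|\chi_j^2$. For some $C_2\lesssim1$,

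$$\|B_k\|\le(1+C_2\delta)\|B_i\|+C_2\delta\sum_{j=i}^{k-1}\chi_j^2\|B_j\| .$$

Since $\sum_{j=i}^{k-1}\chi_j^2\lesssim1$, the discrete Gronwall inequality gives $\log(\|B_k\|/\|B_i\|)\lesssim\delta$. By (23) and $T\le\|B\|$, the step that leaves the stage adds at most $4\sqrt K\delta$ to $\log\|B\|$. Summation over the stages gives $\log L\lesssim S$. ∎

**COROLLARY 1.** *Let $f$ be a standard self-concordant function with nondegenerate Hessian and a minimum point $x^*$. Take $H=\nabla^2f(x^*)$, and suppose $f(x_0)-f^*\le\Delta$. Then the method of Theorem 3 satisfies*

$$k(\varepsilon)\le C(\Delta,\sigma_0,\sigma)\min_{\lambda\ge\lambda_1}\mathcal N(\lambda,\varepsilon).$$

**PROOF.** We use two standard facts [12, §5.1]. Let $t$ be the length of $y-x$ in the metric $\nabla^2f(x)$. Then

$$f(y)\ge f(x)+\nabla f(x)'(y-x)+t-\log(1+t).$$

If $t<1$, then also

$$(1-t)^2\nabla^2f(x)\le\nabla^2f(y)\le(1-t)^{-2}\nabla^2f(x).$$

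Move from $x^*$ to a point of $\mathcal L$ along a straight line, in steps of local length $\frac12$. Each full step raises $f$ by more than $1/11$, and each step changes the Hessian by a factor of at most $4$. So $f$ is $K$-regular with constant $\omega$ and $K=16^{1+11\Delta}$.

When $2^{-l}\Delta\le1/11$, the same two facts at $x=x^*$ give $K_l-1=O(\sqrt{2^{-l}\Delta})$. For the remaining $l$ we have $K_l\le K$. Hence $S$ is bounded in terms of $\Delta$, and Theorem 3(a) applies. ∎

Section 5 of [14] weighs good individual steps against the property $D_n=H^{-1}$, which self-scaling gives up. The present method nevertheless has a superlinear bound under exact line search, of the form obtained locally for unscaled methods in [18].

**COROLLARY 2.** *Under the assumptions of Theorem 3, for $k\ge1$,*

$$\|g_k\|^2_{H^{-1}}\le L\kappa\Big(\sigma^2+\frac{2n\log(L\kappa)}k\Big)^k\|g_0\|^2_{H^{-1}} .$$

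*With exact line search, the term $\sigma^2$ may be omitted.*

**PROOF.** Assume $g_k\ne0$. Since $r=1$, (11) gives $h_{j+1}/h_j\le(\tau_j-1)^2+2\log d_j$. Also $\sum_{j<k}\log d_j\le n\log(L\kappa)$. Apply the inequality of the arithmetic and geometric means, and use $|g_k|^2\le Lh_k/\lambda_1$ and $h_0\le\lambda_n|g_0|^2$. ∎

## 6. Other Parameter Values and the Quartic Function

On convex functions of a quadratic, Proposition 4 controls both ends of the spectrum. The special choice of $\theta$ is then unnecessary for the rate $\sqrt\kappa$.

**THEOREM 4.** *Apply any member of Oren's class, with arbitrary $\varphi_k\in[0,1]$, to a $K$-regular convex function of a quadratic.*

(a) *If $\theta_k\ge\theta_*>0$ for all $k$, then $k(\varepsilon)\lesssim\theta_*^{-1}\sqrt\kappa\log(1/\varepsilon)$.*

(b) *If the line search is exact, then $k(\varepsilon)\lesssim\sqrt\kappa\log(1/\varepsilon)$ for arbitrary $\theta_k\in[0,1]$.*

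**PROOF.** Let $i<k$ belong to one stage, and let all sums run over $i\le j<k$. By Proposition 1, the norms $|x_i|,\dots,|x_k|$ agree up to factors $\lesssim1$, and $\sum\chi_j^2\lesssim1$. By Proposition 4(b) and (6),

$$\rho_j\le c_j,\qquad\sum c_j\lesssim1/\lambda_1,\qquad T_j\ge1/(\lambda_n\chi_j^2).$$

The Schwarz inequality gives $(k-i)^2\lesssim\sum\chi_j^{-2}$, and at most $1+\log_2(1/\varepsilon)$ stages precede $k(\varepsilon)$. It therefore suffices to show that $\sum\chi_j^{-2}\lesssim\kappa/\theta_*^2$ in case (a), and $\sum\chi_j^{-2}\lesssim\kappa$ in case (b).

Put $V=x'Bx\le|x|^2/\lambda_1$. By (7),

$$V_+=V-(g'x)^2/h+\psi c\,(w'x)^2+\rho\,(u'x_+)^2.\tag{24}$$

(a) We have $\psi\le1-\theta_*$ and

$$c(w'x)^2\le(1+\theta_*/2)(g'x)^2/h+(1+2/\theta_*)\,c\,(u'x)^2 .$$

Together with $(g'x)^2/h\ge T|x|^2/K$, this gives

$$\frac{\theta_*}{2K}\,T|x|^2\le V-V_++\frac{3K}{\theta_*}\,c|x|^2+Kc|x_+|^2 .$$

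Summation yields $\sum T_j\lesssim1/(\lambda_1\theta_*^2)$, and so $\sum\chi_j^{-2}\lesssim\kappa/\theta_*^2$.

(b) Now $\tau=1$, $g_+=\eta w$ and $w'x=w'x_+$. From (8) we get $\mu>1$ and

$$\frac1{h_+}-\frac\psi h=\frac1{h(\mu-1)} .$$

For DFP this identity goes back to Powell [16]. Put $U=V-(g'x)^2/h$, so that $0\le U\le V$. Equation (24) becomes

$$U_+=U+\rho\,(u'x_+)^2-\frac{(g_+'x_+)^2}{h(\mu-1)} .$$

Here $h\mu=\eta^2a\le K\lambda_n\chi^2|g|^2$. Also $g_+'x_+\ge f(x_+)\ge f(x)/2\ge|g||x|/16K^2$. Hence

$$\frac{|x|^2}{\lambda_n\chi^2}\lesssim U-U_++Kc|x_+|^2 ,$$

and summation gives $\sum\chi_j^{-2}\lesssim\kappa$. ∎

For the quartic $(x'Qx)^2$ with $Q=\operatorname{diag}(1,\dots,n)$ and $D_0=I$, we have $K=4$ and $\kappa=n$. With exact line search, the method $\varphi=\theta=0$ tested in [14] therefore needs $O(\sqrt n\log(1/\varepsilon))$ iterations. Table 1 of [14] reports $9,13,17,21,29$ iterations for $n=6,10,20,30,50$. All five counts lie between $3.6\sqrt n$ and $4.2\sqrt n$. Those runs used an interpolating line search, so they illustrate the theorem without being covered by it.

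## 7. Conclusions

For $K$-regular functions and strong Wolfe line searches, Algorithm 1 has the following properties.

(1) With $G_{-1}=0$ it uses no information about $K$, $H$ or the scale of $f$. It needs at most $\mathrm{poly}(K)\sqrt\kappa\log(1/\varepsilon)$ iterations in any dimension, even if the Hessian vanishes at the minimum.

(2) With $G_{-1}=\infty$ it supplies a criterion of the kind requested at the end of [14], namely $\varphi=1$ and $\theta=\gamma^0/(\gamma^0+\gamma^1)$. Under the assumptions of Theorem 3, this choice attains (3), up to a constant factor, for all thresholds $\lambda$ at once. It does so without locating any eigenvalue.

(3) The order $\sqrt\kappa\log(1/\varepsilon)$ cannot be improved uniformly in $n$ and $\kappa$. On a quadratic, induction on (1) places $x_k-x_0$ in the span of $D_0g_0,\dots,D_0g_{k-1}$. Every method with this property needs $\Omega(\sqrt\kappa\log(1/\varepsilon))$ iterations on some quadratic, when $\kappa$ and $n$ are large and $\varepsilon$ is small [12, §2.1.4].

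The bounds count iterations, not evaluations inside the line search, and they assume exact arithmetic. No effort was made to reduce the power of $K$, and the constant in Corollary 1 grows very rapidly with $\Delta$. It remains open whether the safeguard is necessary in Theorem 2(a), and whether the choice $G_{-1}=0$ attains (3) for every $\lambda$.
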